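# Stalling of stabilized and subspace-stabilized sequential quadratic programming at infeasible points

Claude

*Autonomous unpublished manuscript*

**Abstract** Away from solutions, the stabilized sequential quadratic programming (SQP) method often takes long sequences of short steps, and the subspace-stabilized SQP was designed to avoid them. We ask whether such sequences must end. For smooth equality-constrained problems and full steps, we show that they need not. From an open set of starting points, either method can converge to an infeasible stationary point of the constraint violation, while the multipliers grow linearly. Assuming nondegeneracy of the point and locally constant pivoting in the rank identification, we determine exactly which points attract in this way. The criterion does not involve the objective function. The stabilized SQP is attracted by every nondegenerate local *maximizer* of the violation, but not by every minimizer. Subspace stabilization removes some of these attractors and creates others. Quadratic constraints with a fully degenerate solution have no such points, whereas for every positive rank they occur on an open set of problems. Finally, for fixed pivots and no more constraints than variables, an explicit cap on the stabilization parameter makes nondegenerate infeasible limit points unstable and preserves local superlinear convergence. The admissible range of the constant in this cap is sharp, apart from its endpoint.

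**Keywords** sequential quadratic programming · dual stabilization · degeneracy subspace · short steps · infeasible stationary point

## 1 Introduction

The stabilized SQP method [17, 9] converges superlinearly to solutions at which constraint qualifications fail. Second-order sufficiency is enough for this [7], and for equality constraints so is noncriticality of the multiplier [11]. The behavior near critical multipliers is studied in [10], and the primal rate in [18].

All these results concern iterates close to a solution. Farther away, the method has been observed to take many short steps [14, 12], except when the constraint Jacobian vanishes at the solution. Izmailov and Uskov [13] attributed this to stabilization in directions that do not need it, and proposed to stabilize along an estimate of the degeneracy subspace only. Their experiments show a clear gain, but also unsuccessful runs of the new method, even on nondegenerate problems. To our knowledge, it has not been asked *whether a sequence of short steps has to end, and where it leads if it does not.*

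Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

with infinitely differentiable $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. Put $L=f+\langle\lambda,h\rangle$, $w=\partial L/\partial x$, $H=\partial^2L/\partial x^2$ and $\Phi=(w,h)$. The methods in question pass from $(x,\lambda)$ to $(x+\xi,\lambda+\eta)$, where

$$H\xi+h'(x)^{\rm T}\eta=-w,\qquad h(x)+h'(x)\xi=\sigma P\eta. \tag{2}$$

The stabilized SQP has $P=I$ and $\sigma=\|\Phi\|$. The subspace-stabilized SQP has $\sigma=\|\Phi\|$ or $\sigma=1$, and obtains $P$ from Gaussian elimination with complete pivoting on $h'(x)$. The elimination stops once the norm of the remaining block is at most $\tau\|\Phi\|^\theta$, where $\tau,\theta>0$.

Let $J$ be the set of pivot columns, and let $N(x)$ be the submatrix of $h'(x)$ formed by them. The remaining block vanishes in these columns, so the projector of [13, Section 3] is

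$$P_J(x)=I-N(x)\bigl(N(x)^{\rm T}N(x)\bigr)^{-1}N(x)^{\rm T},\qquad P_\emptyset=I.$$

Let $\varphi=\|h\|^2/2$. A point $\hat x$ with $h(\hat x)\ne0$ and $\varphi'(\hat x)=0$ is called *infeasible stationary*. Set

$$\hat h=h(\hat x),\quad \rho=\|\hat h\|,\quad A=h'(\hat x),\quad Q=\sum_i\hat h_i h_i''(\hat x),\quad K=-AQ^{-1}A^{\rm T}, \tag{3}$$

assuming that $Q$ is nonsingular. Let $\kappa_1,\dots,\kappa_{l-1}$ be the eigenvalues of $K$ on $\hat h^\perp$.

The basic SQP method ($\sigma=0$) cannot converge to an infeasible point. We show that the stabilized methods can. Apart from borderline cases, the following holds.

- The stabilized SQP is attracted by $\hat x$ if and only if $\kappa_i<1$ for all $i$.
- The subspace-stabilized SQP, when it selects the same $l-1$ pivot columns for all data near those at $\hat x$, is attracted by $\hat x$ if and only if $|\kappa_i|>1$ for all $i$.

Attraction, defined precisely in Theorem 1, yields an open set of starting points that produce infinite sequences of short steps. In the opposite case, such sequences are eventually confined to a set of measure zero. Theorem 1 also covers every intermediate number of pivots.

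Infeasible stationary points are familiar as possible limits of globalized stabilized methods [6, 8]. Augmented Lagrangian methods for infeasible convex problems approach the least constraint violation, with diverging multipliers [3, 5, 1], and a local analysis at nondegenerate minimizers of the violation is given in [2]. Those results concern minimization of the violation, or allow an infeasible limit without asserting that it occurs. Here the problem may be feasible and regular, and the attractors include maximizers and saddle points of $\varphi$. Our rescaling of the Lagrangian is of Fritz John type, as in [2]. The instability proofs adapt the standard invariant cone argument [16] to a neutral fixed point.

Section 2 characterizes the attractors. Section 3 shows how to make them unstable. Section 4 treats some classes of problems and a test example from [13], and Section 5 concludes.

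Norms are Euclidean unless stated otherwise, "null" refers to Lebesgue measure, and $\Gamma$ denotes a generic constant. Conditions on operators acting on $\{0\}$ are void.

## 2 Stalling and its characterization

Fix $\hat x$ with $\hat h\neq0$. We say that a sequence generated by (2) *stalls at* $\hat x$ if $x^k\to\hat x$, $w(x^k,\lambda^k)\to0$, and the dual steps $\eta^k$ are bounded. We use the following assumptions.

**(P)** The matrix $N(\hat x)$ has rank $r=|J|$. Either $P=P_J(x)$ for all $x$ near $\hat x$, or $P$ is computed by the elimination, which returns $J$ for all matrices and thresholds close enough to $A$ and $\tau\rho^\theta$.

**(S)** $\sigma=\|\Phi\|^\beta$ with a fixed $\beta\in[0,1]$.

The second alternative in (P) holds with some $J$ whenever the elimination for $(A,\tau\rho^\theta)$ meets no ties in pivoting and no equality in its stopping test. We write $\hat P=P_J(\hat x)$ and $\hat\sigma=\rho^\beta$.

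**Proposition 1** *Under (P) and (S), if a sequence stalls at $\hat x$, then $A^{\rm T}\hat h=0$ and $\lambda^k/k\to\hat h/\hat\sigma$.*

*Proof* Since $\|\Phi\|\to\rho$, we have $\sigma_k\to\hat\sigma$, and $P=P_J(x^k)$ for large $k$. As $\xi^k\to0$ and the $\eta^k$ are bounded, (2) gives $\hat P\eta^k\to\hat h/\hat\sigma$. Hence $\hat P\lambda^k/k\to\hat h/\hat\sigma$.

The vectors $h'(x^k)^{\rm T}\lambda^k=w-f'(x^k)$ are bounded, and therefore so are $(I-P_J(x^k))\lambda^k$. Since $\lambda^k=O(k)$, it follows that $(I-\hat P)\lambda^k/k\to0$. This proves the second assertion. The first follows from $h'(x^k)^{\rm T}\lambda^k/k\to0$. □

Suppose now that $A^{\rm T}\hat h=0$. Decompose $\mathbb R^l$ orthogonally as $R\oplus S\oplus\operatorname{span}\hat h$, where $R=\operatorname{im}N(\hat x)$. Subscripts $R$ and $S$ denote components. We have $K\hat h=0$, and on $R\oplus S$ we write

$$K=\begin{pmatrix}K_R&K_{RS}\\K_{RS}^{\rm T}&K_S\end{pmatrix},\qquad C=I-K_S-K_{RS}^{\rm T}(I-K_R)^{-1}K_{RS}.$$

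Our nondegeneracy assumption and the criterion for attraction are as follows.

**(N)** $A^{\rm T}\hat h=0$, $Q$ is nonsingular, none of $-1,0,1$ is an eigenvalue of $K_R$, and $C$ is nonsingular.

**(A)** All eigenvalues of $K_R$ lie outside $[-1,1]$, and $C$ is positive definite.

For $\langle\hat h,\lambda\rangle>0$, put

$$\varepsilon=\rho^2/\langle\hat h,\lambda\rangle,\qquad \mu=\varepsilon\lambda\in\hat h+\hat h^\perp,\qquad \nu=\varepsilon\eta,\qquad a=\varepsilon/\sigma.$$

With $P=P_J(x)$, system (2) becomes

$$\begin{aligned}\Bigl(\varepsilon f''(x)+\sum_i\mu_ih_i''(x)\Bigr)\xi+h'(x)^{\rm T}\nu&=-\varepsilon f'(x)-h'(x)^{\rm T}\mu,\\ P\nu&=(I-P+aP)(h(x)+h'(x)\xi),\end{aligned} \tag{4}$$

and the next iterate is

$$x^+=x+\xi,\qquad \mu^+=\frac{\mu+\nu}{1+m},\qquad \varepsilon^+=\frac{\varepsilon}{1+m},\qquad\text{where } m=\frac{\langle\hat h,\nu\rangle}{\rho^2}. \tag{5}$$

These formulas remain meaningful at $\varepsilon=0$, and for the moment we regard $a$ as an independent variable. Define

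$$y=(y_1,y_2)=\bigl(\varepsilon f'(x)+h'(x)^{\rm T}\mu,\ N(x)^{\rm T}h(x)\bigr),\qquad v=\mu_S,\qquad p=(v,\varepsilon).$$

**Lemma 1** *Assume (P) and (N). Then $(y,p)$ are smooth coordinates near $(x,\mu,\varepsilon)=(\hat x,\hat h,0)$, and (4) is uniquely solvable for small $(y,p,a)$. Each of*

$$\xi,\qquad \nu-a\hat h,\qquad m-a,\qquad y^+,\qquad p^+-p \tag{6}$$

*has the form $D_1y+aD_2p$, with matrices $D_1,D_2$ depending smoothly on $(y,p,a)$.*

*Moreover, for $a\ge0$, with $\delta=\|y\|+\|p\|+a$ and $d=\|y\|+a\|p\|$,*

$$y^+=My+O(\delta\|y\|+a\|p\|),\qquad p^+=p-aGp+O(\delta d),\qquad m=a+O(\delta d). \tag{7}$$

*Here $G(v,\varepsilon)=(Cv+\varepsilon b,\varepsilon)$ for some $b\in S$. The nonzero eigenvalues of $M$ are those of $K_R^{-1}$, and $M=0$ if $r=0$.*

*Proof* Write $N(x)=h'(x)E$ with a constant matrix $E$, and let $\Delta x=x-\hat x$, $\Delta\mu=\mu-\hat h$. The linear parts of $y_1$ and $y_2$ are

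$$\varepsilon f'(\hat x)+Q\Delta x+A^{\rm T}\Delta\mu,\qquad E^{\rm T}(A^{\rm T}A+Q)\Delta x.$$

If both vanish and $\varepsilon=0$, then $\Delta x=-Q^{-1}A^{\rm T}\Delta\mu$, $A\Delta x=K\Delta\mu$, and $(K\Delta\mu-\Delta\mu)_R=0$. The last relation means that $(\Delta\mu)_R=(I-K_R)^{-1}K_{RS}v$. Thus $v=0$ forces $\Delta\mu=0$ and $\Delta x=0$, so $(y,p)$ are local coordinates. The same relations give $(A\Delta x)_S-v=-Cv$. Hence, in general, for some $b\in S$,

$$(A\Delta x)_S-v=-Cv-\varepsilon b+O(\|y\|+\|p\|^2). \tag{8}$$

At $(y,p,a)=0$, the homogeneous form of (4) reads $Q\xi+A^{\rm T}\nu=0$, $\nu\in R$, $(A\xi)_R=0$. It implies $K_R\nu=0$, so it has only the zero solution. Therefore $(\xi,\nu)$ is a smooth function of $(y,p,a)$ near $0$.

This function equals $0$ when $y=0$, $a=0$, and equals $(0,a\hat h)$ when $y=0$, $p=0$. All the quantities (6) thus vanish on both of these subspaces, and Hadamard's lemma gives their stated form. In particular, they are $O(d)$.

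Multiplying the second equation in (4) by $P$, we obtain $P(\nu-a\hat h)=aP(h(x)-\hat h+h'(x)\xi)$. Consequently,

$$\hat P(\nu-a\hat h)=a\hat PA\Delta x+O(\delta d). \tag{9}$$

Since $A^{\rm T}\hat h=0$, this yields $m=a+O(\delta d)$ and $\nu_S=a(A\Delta x)_S+O(\delta d)$. By (5),

$$v^+-v=\nu_S-av+O(\delta d),\qquad \varepsilon^+-\varepsilon=-a\varepsilon+O(\delta d).$$

Together with (8), this proves the formula for $p^+$.

It remains to compute $M=\partial y^+/\partial y$ at $0$. Let $p=0$, $a=0$, and neglect terms of order $\|y\|^2$. By (9), $\nu\in R$ and $m=0$. By (4), $Q\xi+A^{\rm T}\nu=-y_1$ and $E^{\rm T}A^{\rm T}A\xi=-y_2$. Hence $y_1^+=0$ and $y_2^+=E^{\rm T}Q\xi$.

If $y_1=0$, these relations give $y_2=-(AE)^{\rm T}K_R\nu$ and $y_2^+=-(AE)^{\rm T}\nu$. As $(AE)^{\rm T}$ maps $R$ bijectively onto $\mathbb R^r$, the matrix $M$ is block triangular. One diagonal block is zero, and the other is similar to $K_R^{-1}$. □

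For $\varepsilon>0$, put $Y=y/\varepsilon$. Its first block is $Y_1=w$.

### 2.1 Attraction

The next result allows an essentially arbitrary stabilization parameter.

**Proposition 2** *Let $P=P_J(x)$, and assume (P), (N) and (A). For every $\sigma_0>0$ there are arbitrarily small open neighborhoods of $(\hat x,\hat h,0)$ with the following property. Let $\Omega$ be the set of $(x,\lambda)$ for which $(x,\mu,\varepsilon)$ lies in the neighborhood and $\varepsilon>0$. If $\sigma$ is continuous on $\mathbb R^n\times\mathbb R^l$ and $\sigma\ge\sigma_0$ on $\Omega$, then every sequence started in $\Omega$ is well defined, stays in $\Omega$, and satisfies $(Y^k,p^k)\to0$.*

*Given $\chi>0$, the neighborhood can be chosen so that $\Omega\cap\{\|Y\|<\chi\}$ is invariant as well.*

*Proof* By (A), there is a norm $|\cdot|$ with $|My|\le q|y|$ for some $q<1$. Put $|p|^2=\|v\|^2+T\varepsilon^2$, with $T$ so large that $G$ is positive definite in the associated inner product. Then $|p-aGp|\le(1-2ca)|p|$ for some $c>0$ and all small $a\geq0$.

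For $V=|p|+\omega|y|$, the estimates (7) give

$$V^+\le(1-2ca+\Gamma\delta a+\Gamma\omega a)|p|+(\omega q+\Gamma\delta+\Gamma\omega\delta)|y|.$$

Fix $\omega>0$ with $\Gamma\omega\le c/2$. For small $\delta$ we then have

$$V^+\le(1-ca)V.$$

Take the neighborhood $\{V<V_0\}$. Since $a\le\varepsilon/\sigma_0$, a small $V_0$ makes $\delta$ small on $\Omega$, so $\Omega$ is invariant. By (5) and (7), for some $q'<1$ we also have on $\Omega$

$$|y^+|\le q'|y|+\Gamma a|p|,\qquad |Y^+|\le q'|Y|+\Gamma|p|/\sigma_0. \tag{10}$$

Suppose that $\sum a_k<\infty$. Then $\sum|y^k|<\infty$ by (10), and hence $\sum|m_k|<\infty$. By (5), $\varepsilon_k$ stays away from zero, so the iterates $(x^k,\lambda^k)$ are bounded. Then $\sigma_k$ is bounded and $a_k$ stays away from zero, a contradiction.

Thus $\sum a_k=\infty$, and $V_k\to0$. The assertions about $Y$ follow from the second inequality in (10), after decreasing $V_0$. □

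### 2.2 Repulsion

For small $t>0$, define

$$\mathcal B_t=\{\|Y\|<t,\ \|v\|<t,\ 0<\varepsilon<t\}.$$

Under (P), we have $P=P_J(x)$ on this set. Let $Z_t$ consist of the points $(x,\lambda)$ whose sequences stay in $\mathcal B_t$ and stall at $\hat x$.

**Proposition 3** *Assume (P), (S) and (N). For each small $t>0$, every sequence stalling at $\hat x$ eventually lies in $Z_t$. If (A) fails, then $Z_t$ is null for all small $t$.*

*Proof* Consider a stalling sequence. By Proposition 1, $(y^k,p^k)\to0$ and $k\varepsilon_k\to\hat\sigma$. The first equation in (4) and nonsingularity of $Q$ give $\xi^k=O(\varepsilon_k)$. Since $y_2=-N(x)^{\rm T}h'(x)\xi$, the sequence $Y^k$ is bounded.

By (7), $Y^{k+1}=MY^k+o(1)$. The accumulation points of $Y^k$ therefore form a compact set that $M$ maps onto itself. As $M$ has no eigenvalue of modulus one, this set is $\{0\}$. The first assertion follows.

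Put $\zeta=(Y,v,\varepsilon)$ and $\alpha=\varepsilon/\hat\sigma$. The function $\sigma=(\|Y_1\|^2+\|h(x)\|^2)^{\beta/2}$ is smooth in $\zeta$. It equals $\hat\sigma+O(\|\zeta\|^2)$, because $\varphi'(\hat x)=0$.

By Lemma 1, each quantity in (6), divided by $\varepsilon$, is smooth in $\zeta$ near $0$. Hence $Y^+$ is smooth in $\zeta$, with $\partial Y^+/\partial Y=M$ at $0$, and

$$v^+=v-\alpha\bigl(Cv+\varepsilon b+O(\|\zeta\|^2)\bigr),\qquad m=\alpha\bigl(1+O(\|\zeta\|^2)\bigr),$$

where the remainders are smooth.

Replace $\varepsilon$ by $s=\ln\varepsilon$, so that $s^+=s-\ln(1+m)$ and $\partial/\partial s=\varepsilon\,\partial/\partial\varepsilon$. In the variables $(Y,v,s)$, the set $\mathcal B_t$ is convex, and the Jacobian of the iteration is

$$\begin{pmatrix}M+o(1)&O(1)&o(1)\\ \alpha\,o(1)&I-\alpha C+\alpha\,o(1)&\alpha\,o(1)\\ \alpha\,o(1)&\alpha\,o(1)&1-\alpha+\alpha\,o(1)\end{pmatrix}, \tag{11}$$

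where $o(1)\to0$ uniformly on $\mathcal B_t$ as $t\to0$.

Take two sequences started in $Z_t$. At each step, their difference $(\Delta Y,\Delta v,\Delta s)$ is multiplied by the average of (11) over the segment joining the iterates. This average again has the form (11), with $\alpha$ replaced by its average $\bar\alpha_k$. Since $k\varepsilon_k\to\hat\sigma$ along both sequences, $\sum\bar\alpha_k=\infty$.

*Case 1: $K_R$ has an eigenvalue in $(-1,1)$.* Split $Y=Y_u+Y_c$ into its expanding and contracting parts for $M$. Choose norms in which $M$ expands the former by at least $1/q$ and contracts the latter by $q<1$. Consider the cone

$$\Theta:=|\Delta Y_u|\ge\max\{|\Delta Y_c|,\ \|\Delta v\|/\omega,\ |\Delta s|/\omega\}.$$

On this cone, (11) gives $\Theta^+\ge(1/q-\Gamma\omega-o(1))\Theta$. The three terms in the maximum become at most $(1+\Gamma\omega+o(1))\Theta$. Choose first $\omega$ and then $t$ small. The cone is then invariant, and $\Theta^+\ge(1+c)\Theta$ on it, with $c>0$.

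*Case 2: all eigenvalues of $K_R$ lie outside $[-1,1]$, and $C$ has a negative eigenvalue.* Use a norm with $|MY|\le q|Y|$, $q<1$. Split $v=v_-+v_+$ along the negative and positive eigenspaces of $C$, and let $-2c$ be the negative eigenvalue closest to zero. Consider the cone

$$\Theta:=\|\Delta v_-\|\ge\max\{\|\Delta v_+\|,\ |\Delta s|,\ \omega|\Delta Y|\}.$$

For fixed $\omega$ and small $t$, (11) gives $\Theta^+\ge(1+c\bar\alpha)\Theta$ on this cone. The first two terms in the maximum become at most $(1+\bar\alpha\,o(1))\Theta$. The third becomes at most $(q+\Gamma\omega+o(1))\Theta$. So for small $\omega$ and $t$ the cone is invariant.

In either case, a nonzero initial difference in the cone would force $\Theta\to\infty$, which is impossible in $\mathcal B_t$. Thus no two distinct points of $Z_t$ differ by a vector in the cone. It follows that on $Z_t$ the coordinate $Y_u$, respectively $v_-$, is a Lipschitz function of the remaining coordinates. Hence $Z_t$ is null. □

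We can now state the main result.

**Theorem 1** *Assume (P), (S) and (N).*

*(a) If (A) holds, then $\hat x$ **attracts** the method: $Z_t$ has nonempty interior for every small $t>0$. Along every sequence stalling at $\hat x$,*

$$\xi^k=o(1/k),\qquad \eta^k\to\hat h/\hat\sigma,\qquad \|\Phi(x^k,\lambda^k)\|\to\rho>0.$$

*If also $f'(\hat x)\notin\operatorname{im}A^{\rm T}$, then $\liminf_k k\|x^k-\hat x\|>0$.*

*(b) If (A) fails, then $\hat x$ **repels** the method: for small $t$, the set $Z_t$ is null, and it contains all but finitely many iterates of every sequence stalling at $\hat x$.*

*Proof* Assertion (b) is Proposition 3.

For (a), note that $\sigma\ge\|h\|^\beta\ge\hat\sigma/2$ for $x$ near $\hat x$. Apply Proposition 2, with $\chi$ and $\Omega$ so small that the nonempty invariant open set $\Omega\cap\{\|Y\|<\chi\}$ lies in $\mathcal B_t$. On this set $P=P_J(x)$ under either alternative in (P), and sequences started there satisfy $(Y^k,p^k)\to0$.

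Whenever $(Y^k,p^k)\to0$, we have $w\to0$, and Lemma 1 gives $\xi^k=o(\varepsilon_k)$ and $\eta^k\to\hat h/\hat\sigma$. So such a sequence stalls, and $k\varepsilon_k\to\hat\sigma$. Conversely, every stalling sequence has $(Y^k,p^k)\to0$ by Proposition 3.

Finally, take $e\in\ker A$ with $\langle f'(\hat x),e\rangle\ne0$. Then

$$|\langle f'(\hat x),e\rangle|+o(1)=|\langle\lambda^k,h'(x^k)e\rangle|\le\Gamma k\|x^k-\hat x\|.\qquad\square$$

If $r=l-1$, then $S=\{0\}$, and (A) says that $|\kappa_i|>1$ for all $i$. This has a geometric meaning. Let $x(\mu)$ solve $h'(x)^{\rm T}\mu=0$ near $\hat x$, for $\mu\in\hat h+\hat h^\perp$. The critical values $h(x(\mu))$ form a hypersurface with normal $\mu$, and this parametrization has derivative $K$ at $\hat h$. The principal radii of curvature at $\hat h$ are therefore $\rho|\kappa_i|$.

Thus the subspace-stabilized SQP is attracted precisely when $\hat h$ is closer to the origin than each of these radii. This resembles the curvature condition for the Gauss–Newton method with a nonzero residual [15].

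If $r=0$, then (A) says that $\kappa_i<1$ for all $i$, and more can be proved.

**Corollary 1** *Let $P\equiv I$, and assume (S).*

*(a) If $x^k\to\hat x$ with $\hat h\neq0$, then $\hat x$ is infeasible stationary.*

*Let $\hat x$ be infeasible stationary, with $Q$ and $\varphi''(\hat x)$ nonsingular. Then:*

*(b) Every sequence with $x^k\to\hat x$ stalls at $\hat x$.*

*(c) If $Q$ and $\varphi''(\hat x)$ have equally many negative eigenvalues, then $\hat x$ attracts the method. Moreover, $x^k\to\hat x$ whenever $x^0$ is near $\hat x$, $\lambda^0/\|\lambda^0\|$ is near $\hat h/\rho$, and $\|\lambda^0\|$ is large.*

*(d) Otherwise $\hat x$ repels the method. If also $f$ and $h$ are real analytic and $\{\Phi\ne0\}$ is connected, then the starting points for which $x^k\to\hat x$ form a null set.*

*Proof* (a) We have $\eta^k=(\hat h+o(1))/\sigma_k$, and these steps are bounded. If $\sum1/\sigma_k$ were finite, then $\lambda^k$ would converge and $\sigma_k$ would be bounded, a contradiction. Hence $\|\lambda^k\|\to\infty$ and $\lambda^k/\|\lambda^k\|\to\hat h/\rho$. Dividing the first equation in (2) by $\|\lambda^k\|$ gives $A^{\rm T}\hat h=0$.

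The two Schur complements of the matrix $\begin{pmatrix}Q&A^{\rm T}\\A&-I\end{pmatrix}$ are $K-I$ and $Q+A^{\rm T}A=\varphi''(\hat x)$. Hence (N) holds. Counting negative eigenvalues, we obtain

$$n_-(Q)+n_-(K-I)=l+n_-(\varphi''(\hat x)).$$

So (A) is equivalent to $n_-(Q)=n_-(\varphi''(\hat x))$. Theorem 1 and Proposition 2 now give (c) and the first part of (d).

For (b), the proof of (a) shows that $(y^k,p^k,a_k)\to0$. Since $M=0$, (7) gives $\|Y^{k+1}\|\le\|Y^k\|/2+o(1)$ for large $k$. Therefore $w=Y^k\to0$.

For the rest of (d), we first show that the iteration map is a local diffeomorphism on $\mathcal B_t$. Write $\xi=\varepsilon\,\Xi(\zeta)$, where $\Xi$ is smooth. By (4), $\Xi=-Q^{-1}Y$ when $p=0$. Taylor's formula and (2) give

$$Y^+=(h'(x+\xi)-h'(x))^{\rm T}\eta+\int_0^1(1-u)\frac{\partial^3L}{\partial x^3}(x+u\xi,\lambda)[\xi,\xi]\,du=\alpha W(\zeta).$$

Here $W$ is smooth, $W(0)=0$, and $\partial W/\partial Y=-I$ at $0$. The first block row of (11) is therefore $\alpha\,(-I+o(1),\,O(1),\,o(1))$, so (11) is nonsingular for small $t$.

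On the connected set $\{\Phi\ne0\}$, the determinant of system (2) is analytic, and the Jacobian determinant of the iteration map is a quotient of analytic functions. Neither vanishes identically, so both are nonzero almost everywhere. Hence preimages of null sets under the iteration are null. It remains to take the union of the successive preimages of $Z_t$. □

If $\varphi''(\hat x)$ is negative definite, then so is $Q$. Thus *every nondegenerate local maximizer of the constraint violation attracts the stabilized SQP.* A nondegenerate local minimizer does so only if $Q$ is positive definite. This fails, for instance, for $h(x)=(2x,\,1-x^2/2)$ at $\hat x=0$.

If $A=0$ and $Q$ is nonsingular, the elimination returns $J=\emptyset$, and $\hat x$ attracts all the methods considered. In particular, for $l=1$, every nondegenerate critical point of $h$ outside the feasible set is an attractor.

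## 3 Capping the stabilization parameter

By Proposition 2, the attractors cannot be removed by choosing another continuous $\sigma$ that is bounded away from zero. The parameter has to decrease as the multiplier grows. For $\gamma>0$, consider

$$\sigma=\min\left\{\|\Phi\|^\beta,\ \frac{\gamma\|h(x)\|}{1+\|\lambda\|}+\frac1{(1+\|\lambda\|)^2}\right\}. \tag{12}$$

Keeping the product $\sigma\|\lambda\|$ small is a classical device in augmented Lagrangian methods [4]. Here we find how small it must be.

For $\beta>0$, the cap is inactive near any solution of $\Phi=0$. For $\beta=0$, the function (12) is continuous and positive, which is all that [13] requires of a nonvanishing stabilization parameter. So the local superlinear convergence results of [13] remain valid.

In this section $P=P_J(x)$ with a fixed $J$, and $N(\hat x)$ has full column rank. This covers the stabilized SQP, as well as runs of the subspace-stabilized SQP along which the pivot set settles at such a $J$.

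**Lemma 2** *With (12), if $x^k\to\hat x$ and $\hat h\ne0$, then $A^{\rm T}\hat h=0$ and $(\mu^k,\varepsilon_k)\to(\hat h,0)$.*

*Proof* Put $\ell_k=1+\|\lambda^k\|$ and $P_k=P_J(x^k)$. For large $k$, the numbers $c_k=1/(\sigma_k\ell_k)$ lie between two positive constants. By (2),

$$P_k\eta^k=c_k\ell_k(\hat h+o(1)),\qquad h'(x^k)^{\rm T}\lambda^{k+1}=O(1)+o(\ell_k). \tag{13}$$

In particular, $\hat h\in\operatorname{im}\hat P$ and $(I-P_k)\lambda^{k+1}=O(1)+o(\ell_k)$. Therefore,

$$\lambda^{k+1}=\hat P\lambda^k+c_k\ell_k\hat h+(I-\hat P)O(1)+o(\ell_k).$$

For $t_k=\langle\hat h,\lambda^k\rangle$, this gives $t_{k+1}-t_k=(c_k\rho^2+o(1))\ell_k$. So $t_k\to\infty$ and $\ell_k\to\infty$.

The norm of the component of $\lambda^k$ orthogonal to $\hat h$ then increases by at most $o(\ell_k)=o(t_{k+1}-t_k)$ per step. Hence it is $o(t_k)$, which means that $(\mu^k,\varepsilon_k)\to(\hat h,0)$. Dividing the second relation in (13) by $t_{k+1}$ gives $A^{\rm T}\hat h=0$. □

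**Theorem 2** *Let $l\le n$, let $\sigma$ be given by (12), and let $\hat x$ be infeasible stationary, with $Q$ and $K-\gamma\hat P$ nonsingular.*

*(a) If $\gamma<1$, then there is a null set containing all but finitely many iterates of every sequence with $x^k\to\hat x$.*

*(b) If $\gamma>1$ and $A=0$, then $x^k\to\hat x$ from a nonempty open set of starting points.*

*Proof* Near $(\hat x,\hat h,0)$, the minimum in (12) is attained at the second term. Thus

$$a=\frac{\varepsilon+\|\mu\|}{\gamma\|h(x)\|+\varepsilon/(\varepsilon+\|\mu\|)}.$$

This function is smooth and equals $1/\gamma$ at $(\hat x,\hat h,0)$. At this point, the homogeneous form of (4) is $Q\xi+A^{\rm T}\nu=0$, $A\xi=\gamma\hat P\nu$, which has only the zero solution. The solution of (4) there is $\xi=0$, $\nu=\hat h/\gamma$. Hence (5) defines a smooth map with the fixed point $(\hat x,\hat h,0)$.

Substitute $\mu+\nu=(1+m)\mu^+$ into the first equation of (4). To first order,

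$$Q\Delta x^+=-\frac1\gamma Q\Delta x-\varepsilon f'(\hat x)-\Bigl(1+\frac1\gamma\Bigr)A^{\rm T}\Delta\mu^+,\qquad \varepsilon^+=\frac\gamma{1+\gamma}\,\varepsilon. \tag{14}$$

Since $\operatorname{rank}A<l\le n$, there is a nonzero $e\in\ker A$. By (14), the linear forms $\langle Qe,\Delta x\rangle$ and $\varepsilon$ evolve by a triangular matrix with diagonal entries $-1/\gamma$ and $\gamma/(1+\gamma)$. So $-1/\gamma$ is an eigenvalue of the derivative of the map.

Let $\gamma<1$. Split the space into the spectral subspace of the eigenvalues of modulus greater than one and the complementary spectral subspace. In suitable norms, the cone where the first component dominates is invariant and expanded for differences of points in a small ball around the fixed point. As in Proposition 3, the points whose sequences stay in this ball lie on a Lipschitz graph of positive codimension. Together with Lemma 2, this proves (a).

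If $A=0$, then $\hat P=I$, and to first order $\nu=a\hat h$ and $\Delta\mu^+=\gamma\Delta\mu/(1+\gamma)$. By (14), the only eigenvalues are $-1/\gamma$ and $\gamma/(1+\gamma)$. For $\gamma>1$ the fixed point is asymptotically stable, which proves (b). □

If $K_R$ is nonsingular, then $K-\gamma\hat P$ is nonsingular for all but finitely many $\gamma$.

## 4 Classes of problems and an example

The random test problems in [13] have quadratic constraints with $h(0)=0$ and a prescribed rank of $h'(0)$. The stabilized SQP performed well for rank zero and often failed for positive ranks. The attractors obey the same dichotomy.

**Proposition 4** *Consider quadratic mappings $h$ with $h(0)=0$ and $\operatorname{rank}h'(0)=\bar r$, where $\bar r\le l\le n$. If $\bar r=0$, there are no infeasible stationary points. If $\bar r\ge1$, then each $h$ in a nonempty relatively open set of these mappings has a point that attracts the stabilized SQP and both versions of the subspace-stabilized SQP, for every $f$.*

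*Proof* If $\bar r=0$, then $\varphi$ is homogeneous of degree four, and $\langle\varphi'(x),x\rangle=4\varphi(x)$.

For $h^0=(\|x\|^2/2-x_1,0,\dots,0)$, the first unit vector is a nondegenerate maximizer of $\varphi$, with $A=0$. Every quadratic $h$ near $h^0$ has a nearby nondegenerate maximizer, at which $\|A\|<\tau\rho^\theta$. Thus $J=\emptyset$, and (N) and (A) hold by the proof of Corollary 1. Mappings of each rank $\bar r\ge1$ exist arbitrarily close to $h^0$. □

Subspace stabilization has attractors of its own on very simple regular problems, such as optimization over a section of a sphere.

**Proposition 5** *Let $2\le l\le n$ and $h(x)=(Bx-z,\,g(x))$, where $B$ has full row rank, $g$ is strongly convex, and $g(x)<0$ for some $x$ with $Bx=z$. Then there is an infeasible stationary point $\hat x$ with $Q$ negative definite and $\kappa_i\ge1$ for all $i$.*

*If $\varphi''(\hat x)$ is nonsingular and (S) holds, then $\hat x$ repels the stabilized SQP, but attracts the subspace-stabilized SQP whenever (P) holds with $r=l-1$.*

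*Proof* The set $h(\mathbb R^n)$ is the epigraph of the finite convex function $u\mapsto\min\{g(x):Bx-z=u\}$, and it contains $0$ in its interior. Let $\hat h=h(\hat x)$ be a boundary point nearest to $0$. The supporting hyperplane at $\hat h$ has normal $\hat h$, so $\hat x$ maximizes $\langle\hat h,h(\cdot)\rangle$.

Hence $A^{\rm T}\hat h=0$, $\hat h_l<0$, and $Q$ is negative definite. As $\operatorname{rank}A=l-1$, all $\kappa_i$ are positive.

For $\mu$ near $\hat h$, the maximizer $x(\mu)$ of $\langle\mu,h(\cdot)\rangle$ is mapped by $h$ to the boundary. Therefore $\varphi(x(\mu))$ has a local minimum at $\mu=\hat h$. Since $x'(\hat h)=-Q^{-1}A^{\rm T}$, its Hessian there is $K^2-K$, and so $\kappa_i\ge1$. Nonsingularity of $\varphi''(\hat x)$ excludes equality, and Theorem 1 applies. □

The next result describes finite sequences of short steps. They are Euler steps for a differential equation, which can lead from a solution to an attractor.

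**Proposition 6** *Let $(x(t),\lambda(t))$, $0\le t\le T$, satisfy*

$$\dot x=-H^{-1}\varphi'(x)/\|h(x)\|,\qquad \dot\lambda=h(x)/\|h(x)\|, \tag{15}$$

*with $H$ nonsingular and $h\ne0$ along the curve, and with $w=0$ at $t=0$. Apply the stabilized SQP with $\sigma=\|\Phi\|$ to problem (1) with $f$ replaced by $cf$, starting at $(x(0),c\lambda(0))$. Then, as $c\to\infty$, uniformly for $k\le cT$,*

$$\xi^k=O(1/c),\qquad (x^k,\lambda^k/c)-(x(k/c),\lambda(k/c))\to0.$$

*Proof* In the variables $(x,\lambda/c)$, the iteration is (2) for the original problem, with $P=I$ and $\sigma=c\|(cw,h)\|$. Let $F$ be the right-hand side of (15), which is smooth on a compact neighborhood of the curve.

If an iterate in this neighborhood has $\|w\|\le c^{-3/2}$, then $\sigma=c\|h\|(1+O(1/c))$. For large $c$, the step is therefore $F/c+O(c^{-3/2})$. By Taylor's formula, the next value of $w$ is $O(c^{-2})$, so the bound on $w$ persists. The discrete Gronwall inequality now bounds the deviation from the curve by $O(c^{-1/2})$, which also keeps the iterates in the neighborhood. □

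*Example 1* Take the problem of [13, Example 1], and divide its second constraint by ten:

$$f(x)=\tfrac12\|x\|^2,\qquad h(x)=\Bigl(\tfrac12\|x\|^2-x_2,\ \tfrac1{10}\bigl(\tfrac12\|x\|^2+x_2\bigr)\Bigr),\qquad x\in\mathbb R^2.$$

The only feasible point is $0$, and $\operatorname{rank}h'(0)=1$. With $q=h_1+h_2/10$, we have

$$\varphi'(x)=qx-(0,\ h_1-h_2/10).$$

At a stationary point of $\varphi$, the equality $q=0$ would imply $h=0$. So infeasible stationary points have the form $(0,u)$, and $Q=qI$ there. Along this axis,

$$\frac{d\varphi}{du}=\frac u{200}(101u^2-297u+202),\qquad q=\frac u{200}(101u-198).$$

There are exactly two such points, given by $u_\pm=(297\pm\sqrt{6601})/202$. At both of them $q<0$ and $\kappa_1=\|A\|^2/|q|$. With the values $\tau=0.3$ and $\theta=0.8$ used in [13], we obtain the following rounded values.

| Point | $u$ | $\Vert A\Vert$ | $\tau\rho^\theta$ | $\kappa_1$ |
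|---|---|---|---|---|
| $(0,u_-)$ | 1.068 | 0.218 | 0.179 | 0.098 |
| $(0,u_+)$ | 1.873 | 0.919 | 0.144 | 10.2 |

The first column of $A$ is zero, so (P) holds with $J=\{2\}$ at both points. By Theorem 1, the point $(0,u_-)$ attracts the stabilized SQP and repels both versions of the subspace-stabilized SQP. At $(0,u_+)$ the roles are reversed.

Here $H=\pi I$, where $\pi=1+\lambda_1+\lambda_2/10$. Every Lagrange multiplier $\bar\lambda$ with $\pi<0$ is noncritical. Start (15) near $(0,\bar\lambda)$, at a point with $w=0$ and $x=(0,u)$, $u>0$. The solution stays on the axis, and

$$\dot u=\frac{d\varphi/du}{|\pi|\,\|h\|}>0,\qquad \dot\pi=\frac q{\|h\|}<0\qquad\text{for }0<u<u_-.$$

Since $|\pi|$ grows at most linearly, $\int dt/|\pi|=\infty$. Hence $u(t)\to u_-$ and $\lambda(t)/t\to\hat h/\rho$.

The curve thus enters the set $\Omega$ of Proposition 2 for $J=\emptyset$ and $\sigma_0=\rho/2$. This set serves all $c\ge1$ in Proposition 6, since $c\|(cw,h)\|\ge\|h\|$.

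Consequently, for every $\delta>0$ and all large $c$, the stabilized SQP with objective $cf$ converges to the infeasible point $(0,u_-)$ from a nonempty open set of starting points satisfying $\|x^0\|+\|\lambda^0/c-\bar\lambda\|<\delta$. □

## 5 Concluding remarks

Sequences of short steps produced by dual stabilization can be infinite, and at nondegenerate points the second-order data of the constraints decide whether this occurs robustly. With $l-1$ pivots, subspace stabilization replaces the condition $\kappa_i<1$ by $|\kappa_i|>1$. It therefore changes the set of attractors without eliminating it. For fixed pivots and $l\le n$, the cap (12) with $\gamma<1$ makes nondegenerate infeasible limit points unstable, without affecting local superlinear convergence.

Our results concern full steps. We do not claim that stalling accounts for every failure reported in [13], since primal divergence and cycling are not addressed. Theorem 2 establishes instability and does not give global convergence. The effect of the cap on practical performance remains to be tested.
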